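# Multi-Scale FISTA Can Diverge on Sparse Kernel Logistic Regression

Claude

*Autonomous unpublished manuscript*

*— with the threshold for momentum and the cost of a Hessian floor*

## ABSTRACT

Multi-scale FISTA was proposed by Qin, Huang, Chandramouli, He and Kumar for L1-regularized kernel logistic regression. It scales each coordinate by the diagonal of the Hessian, or by the running minimum of that diagonal, and was claimed to keep the $O(1/k^2)$ rate whenever the scaling is non-increasing. We show that it can diverge. For the Gaussian kernel and a suitable penalty, there is an open set of training sets in $\mathbb R^{20}$ on which both versions, started at zero, drive the objective to infinity geometrically, although every step passes the backtracking test. Such sets exist for every momentum sequence in $[0,1]$ that is bounded away from zero from the second step on. If the momentum tends to zero, the objective converges to its minimum on every training set. For the running minimum with FISTA's momentum, a floor $h$ on the scaling is known to restore the rate, with an iteration bound of order $h^{-1/2}$. We prove that this dependence is optimal up to a factor $\sqrt{\log(1/h)}$. The examples are worst-case constructions in exact arithmetic.

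**Categories and Subject Descriptors:** [Algorithms/Models]: Classification

**Keywords:** kernel logistic regression, L1-regularization, FISTA, variable metric, lower bounds

## 1. INTRODUCTION

### 1.1 Sparse Kernel Logistic Regression

Take points $z_1,\dots,z_N$ with labels $c_i=\pm1$, and let $K_{ij}=\exp(-\|z_i-z_j\|^2)$. Other bandwidths reduce to this one by rescaling the points. With $\ell(s)=\log(1+e^{-s})$ and $\lambda>0$, Sparse Kernel Logistic Regression (SKLR) minimizes

$$F(w)=f(w)+\lambda\|w\|_1,\qquad f(w)=\sum_{j=1}^N\ell\big(c_j(Kw)_j\big).\tag{1}$$

We call $c_j(Kw)_j$ the margin of point $j$. The function $F$ is convex and coercive, and $\nabla f$ has a Lipschitz constant $L\le N^2/4$. Let $x^*$ be a minimizer and $F^*=F(x^*)$.

### 1.2 Scaling by the Hessian diagonal

Qin et al. [7] combined FISTA [1] with the diagonal Hessian scaling of coordinate gradient descent [10], and reported large savings in iterations. Their Theorem 1 asserts, for non-increasing scaling matrices $H_k$, that

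$$F(y_k)-F^*\le\frac{4(F(y_0)-F^*)+2L\|x^*-y_0\|^2_{H_0}}{(k+2)^2}.\tag{2}$$

They apply it to the running minimum of the Hessian diagonal. They also propose the current Hessian diagonal, without a guarantee. We ask what can be guaranteed for either choice on problem (1).

### 1.3 Earlier work on variable metrics

Combettes and Vũ [3] analyzed forward–backward splitting with metrics of summable growth. Bonettini, Porta and Ruggiero [2] proved an $O(1/k^2)$ rate for the accelerated method. Rebegoldi and Calatroni [8] added inexact steps, strong convexity and the adaptive backtracking of [9]. All these results assume $H_k\succeq hI$ for a fixed $h>0$. For a descent method on (1) this is automatic, because the iterates stay in a compact level set. With momentum it is a real assumption, as we show.

On the negative side, the heavy-ball method can cycle on specially designed strongly convex functions [4, 5]. The closest work to ours is that of Meng, Orvieto, Cao and De Sa [6]. They construct logistic regression problems on which gradient descent, with a large constant step and a suitable starting point, converges to a stable cycle. We borrow their view of the logistic loss as piecewise linear at large scale. These examples have bounded orbits and no line search. We know of no earlier divergence example for FISTA with backtracking and the true Hessian diagonal.

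### 1.4 Our contribution

We construct an open set of SKLR problems on which both scaling rules diverge from zero. Hence (2) is false, no larger constant repairs it, and the lower bound on the metrics in [2] cannot be dropped even for this model.

The construction works for arbitrarily small positive constant momentum, whereas vanishing momentum always gives convergence in objective value. We also determine, up to a logarithmic factor, how the worst-case iteration count of the running-minimum method depends on a floor $h$.

Section 2 states the algorithm and the results. Section 3 describes the training sets, and Section 4 concludes. The proofs are in Sections 5 and 6.

## 2. THE ALGORITHM AND ITS LIMITS

### 2.1 Multi-scale FISTA

For a positive diagonal matrix $H_k$, put $\|v\|_{H_k}^2=v^TH_kv$ and

$$Q_\mu(w;x_k)=f(x_k)+\nabla f(x_k)^T(w-x_k)+\frac1{2\mu}\|w-x_k\|^2_{H_k}+\lambda\|w\|_1 .$$

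Its minimizer $y(\mu)$ is the *trial point*. The two rules of [7] are

$$H_k^{ii}=\min_{1\le l\le k}\partial_{ii}f(x_l),\tag{3}$$

$$H_k^{ii}=\partial_{ii}f(x_k).\tag{4}$$

**Algorithm 1** Multi-scale FISTA with momentum $\beta_k\in[0,1]$

1. Choose $\mu_0>0$, $\eta\in(0,1)$ and $y_0$. Set $x_1=y_0$.
2. For $k=1,2,\dots$:
   - Form $H_k$ by (3) or (4).
   - Let $\mu_k$ be the first of $\mu_{k-1},\eta\mu_{k-1},\eta^2\mu_{k-1},\dots$ with $F(y(\mu))\le Q_\mu(y(\mu);x_k)$.
   - Set $y_k=y(\mu_k)$ and $x_{k+1}=y_k+\beta_k(y_k-y_{k-1})$.

The method of [7] uses FISTA's momentum $\beta_k=(t_k-1)/t_{k+1}$, where $t_1=1$ and $t_{k+1}=(1+\sqrt{1+4t_k^2})/2$. It has $\beta_1=0$ and $\beta_k\ge1/4$ for $k\ge2$.

### 2.2 Divergence

For $0<\delta\le1/4$, consider the parameters

$$\mu_0\in[\delta,1/\delta],\qquad\eta\in[\delta,1-\delta],\qquad\beta_1\in[0,1],\qquad\beta_k\in[\delta,1]\ \ (k\ge2).\tag{5}$$

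**THEOREM 1.** *For every $\delta\in(0,1/4]$ there are $N$, labels, a penalty $\lambda>0$ and a nonempty open set $\mathcal U\subset(\mathbb R^{20})^N$ with the following property. For every training set in $\mathcal U$, all parameters satisfying (5), and either rule (3) or (4), Algorithm 1 started at $y_0=0$ satisfies*

$$F(y_k)\ge\delta^{-k}F(0)\qquad\text{for all }k\ge5 .$$

PROOF. See Section 5. □

The two rules produce the same iterates on $\mathcal U$. On every coordinate that moves, the true Hessian diagonal decreases strictly, and the other entries of $H_k$ do not affect the run. So requiring strict monotonicity does not rescue (2).

### 2.3 Vanishing momentum

**THEOREM 2.** *Suppose $\beta_k\to0$. For every problem (1), every $y_0,\mu_0,\eta$, and either rule, Algorithm 1 satisfies $F(y_k)\to F^*$.*

PROOF. See Section 6.1. □

Consider a convergent momentum sequence with $\beta_k>0$ for $k\ge2$. By Theorems 1 and 2, it solves every problem (1) if and only if its limit is zero.

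### 2.4 The cost of a floor

**THEOREM 3.** *Use FISTA's momentum and rule (3), with each $H_k^{ii}$ replaced by $\max(h,H_k^{ii})$, where $h>0$.*

*(a) On every problem (1),*

$$F(y_k)-F^*\le\max\Big(\frac1{\mu_0},\frac L{\eta h}\Big)\frac{2\|y_0-x^*\|_{H_1}^2}{(k+1)^2}.$$

*(b) For every $\mu_0>0$ and $\eta\in(0,1)$ there are $N$ and $\lambda$ with the following property. For every sufficiently small $h$, there is a training set of $N$ points in $\mathbb R^{20}$ on which the run from $y_0=0$ has*

$$F(y_k)-F^*\ge1\qquad\text{for all }k\le\big(h\log(1/h)\big)^{-1/2}.$$

PROOF. See Section 6.2. □

Part (a) is essentially the known bound of [1, 2]. It shows what (2) omits: $L$ is a Lipschitz constant for the Euclidean norm, and need not be one for the norm of $H_k$.

Part (b) is new. Since $N$ and $\lambda$ are fixed there, $L$, $\|x^*\|$, $H_1$ and $F(0)$ stay bounded as $h\to0$. Unscaled FISTA therefore brings the gap below $1$ on the same problems in a number of steps independent of $h$.

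## 3. CONSTRUCTION

Suppose shrinkage resets a large positive coefficient to zero. Momentum then makes it negative, and some points become badly misclassified. If the metric now freezes that coefficient, the algorithm responds with a much longer step in another one. We arrange for this to repeat forever.

Given $\delta$, we choose in order a large $R$, a small $\epsilon$ with $1/\epsilon$ an integer, a small $\zeta$, and large integers $M$ and $T$.

### 3.1 A piecewise linear model

The model has nine coordinates, which we call *types*: $q$, and $u_j,p_j$ with $j$ taken modulo $4$. Define the linear forms

$$s_j=R^5u_j+R^2p_j-4u_{j+1}+4u_{j+2}+p_{j+2}+p_{j+3}-o_jq,$$

$$\sigma_j=R^7(p_{j-1}-u_{j-1})+p_{j-1},\qquad\sigma_*=\sigma_0+\sigma_1+\sigma_2+\sigma_3,$$

where $(o_0,o_1,o_2,o_3)=(R^{-3},0,0,R^{-5})$. Put $\bar f=\sum_j\max(-s_j,0)$. Let $V\in\mathbb R^9$ have

$$u_1=1,\qquad u_0=u_2=u_3=0,\qquad p_{1-i}=R^{-2i}\ \ (0\le i\le3),\qquad q=R^6 .$$

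Take positive *amplitudes* $d_1,d_2,\dots$ with

$$\tfrac\delta4R^2d_{k-1}\le d_k\le2R^2d_{k-1}.\tag{6}$$

The *ideal orbit* has $\bar y_0=0$, $\bar y_1=d_1V$ and $\bar x_{k+1}=\bar y_k+\beta_k(\bar y_k-\bar y_{k-1})$. For $k\ge2$, obtain $\bar y_k(\tau)$ from $\bar x_k$ by setting $u_{k-1}$ to zero and adding $\tau$ to both $u_k$ and $p_k$. Then put $\bar y_k=\bar y_k(d_k)$.

### 3.2 Prescribing the metric

Let $n=\epsilon^{-4}$ and $J=\lceil5\log_2(1/\epsilon)\rceil$. A *row* $b$ consists of a linear form $A_b\in\mathbb R^9$ and a positive weight vector $D_b\in\mathbb R^9$. We use the following rows.

| Rows | Form $A_b$ | Weight $D_b$ |
|---|---|---|
| Main, $0\le j\le3$ | $s_j$ | $\epsilon^{20(J+1)}\mathbf 1$ |
| Launch, $n$ copies | $(4q+\epsilon^2\sum_jp_j)/n$ | $\epsilon^{20(J+1)}\mathbf 1$ |
| Selector, $0\le i\le J$ and $j\in\{0,1,2,3,*\}$ | $2^{-i}\epsilon^2\sigma_j$ | $\epsilon^{20i}D^{(j)}$ |

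For $j\ne *$, the vector $D^{(j)}$ equals $3$ at $u_j$, equals $1$ at $p_j$ and $u_{j-1}$, and equals $\epsilon^{-4}$ elsewhere. To define $D^{(*)}$, put

$$\tilde f(\xi)=\sum_b\ell(A_b^T\xi),\qquad\varphi_a=-\partial_a\tilde f(0)-1,\qquad D^{(*)}_a=\frac{\epsilon^{-10}\varphi_a}{\max(V_a,\epsilon^2)} .$$

As $\epsilon\to0$, the numbers $\varphi_{u_j},\varphi_{p_j},\varphi_q$ tend to $R^5/2-1$, $R^2/2$ and $1-(R^{-3}+R^{-5})/2$. So they are positive.

The launch rows permit a long first step. The selectors barely affect the gradient, but they will dominate the Hessian diagonal.

### 3.3 Realization by the Gaussian kernel

Mirror pairs of points let us prescribe the forms and the weights independently. Put

$$P^\pm_{ba}=\tfrac12\Big(\sqrt{2D_{ba}-\zeta^2A_{ba}^2}\pm\zeta A_{ba}\Big).$$

For small $\zeta$ these numbers are positive, and

$$P^+_{ba}-P^-_{ba}=\zeta A_{ba},\qquad(P^+_{ba})^2+(P^-_{ba})^2=D_{ba},\qquad\big|2(P^\pm_{ba})^2/D_{ba}-1\big|\le\epsilon^2.\tag{7}$$

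With $\alpha=1/10$, define $v_b,\omega_b\in\mathbb R^9$ by

$$v_{ba}=\frac{\log(P^+_{ba}P^-_{ba})}{4\alpha},\qquad\omega_{ba}=\frac{\log(P^+_{ba}/P^-_{ba})}{4\alpha}.$$

As $\zeta\to0$, both $v_b$ and $\omega_b/\zeta$ stay bounded. We can therefore fix $\Lambda$, independent of $\zeta$, and choose $r_b$ with $\|v_b\|^2+\|\omega_b\|^2+r_b^2=\Lambda$.

The training set $Z^0$ lies in $\mathbb R^9\times\mathbb R^9\times\mathbb R\times\mathbb R$. For each sign it contains:

- $M$ *carriers* of each type $a$, at $(\alpha e_a,\pm\alpha e_a,\pm1,0)$, with label $\pm1$;
- $T$ *probes* of each row $b$, at $(v_b,\pm\omega_b,0,r_b)$, with label $\pm1$.

Put $\kappa=\exp(-1-2\alpha^2-\Lambda)$. The kernel between a carrier of type $a$ and a probe of row $b$ is $\kappa P^+_{ba}$ if their labels agree, and $\kappa P^-_{ba}$ otherwise. We set $\lambda=T\kappa\zeta$. The set $\mathcal U$ will be a small neighborhood of $Z^0$.

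## 4. CONCLUSION

Neither Hessian rule of multi-scale FISTA has a global convergence guarantee on SKLR, and the failure survives small perturbations of the data. A smaller positive constant momentum does not prevent it. Vanishing momentum does. So does a floor on the running minimum, whose worst-case cost is then within a logarithmic factor of the known bound.

Our training sets are very large, their penalty is a small fraction of $\|\nabla f(0)\|_\infty$, and we assume exact arithmetic. The results do not contradict the speedups measured in [7]. We have not determined whether divergence occurs at the penalty ratios used there, or whether the logarithm in Theorem 3(b) can be removed.

## 5. PROOF OF DIVERGENCE FOR MULTI-SCALE FISTA

### 5.1 The ideal orbit

In this subsection, the constants in $O(\cdot)$, $\gtrsim$ and $\asymp$ depend only on $\delta$.

**LEMMA 1.** *Let $R$ be large, $k\ge2$ and $d=d_{k-1}$. At $\bar x_k$ the following hold.*

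*(a) We have $p_{k-1}\in[d,3d]$ and $u_{k-1}\in[d/2,3d]$. The other $u_j,p_j$ are $O(R^{-2}d)$. All $p_j$ are nonnegative, and $0\le q=O(R^6d)$.*

*(b) We have $s_{k-1}\asymp R^5d$, $\ -s_{k-2}\asymp R^3d$, $\ -s_{k-3}\asymp Rd$ and $s_k\asymp d$. The gradient $\bar g=\nabla\bar f(\bar x_k)$ has entries $-4,-2,0,-1$ at $u_k,p_k,u_{k-1},p_{k-1}$.*

*(c) We have $\sigma_k\asymp d$, while the other four forms $\sigma_j$ are $\gtrsim Rd$.*

*(d) Put $B(\tau)=\bar f(\bar y_k(\tau))-\bar f(\bar x_k)-\bar g^T(\bar y_k(\tau)-\bar x_k)$. Then $B(\tau)\le\frac32\tau$ for $\frac\delta4R^2d\le\tau\le\frac14R^2d$, and $B(\tau)\ge3\tau$ for $\tau\ge2R^2d$.*

PROOF. Put $d_l=R^{2(l-1)}d_1$ for $l\le0$. An increment given to $p_j$ or $q$ at step $l$ appears in $\bar x_k$ multiplied by a factor in $[1,k-l+1]$. By (6), the latest increment dominates. Thus $p_l\asymp d_l$ for $k-4\le l\le k-1$, and $R^6d_1\le q\le kR^6d_1$.

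Let $U_l$ be the value of $u_l$ in $\bar y_l$, for $l\ge1$. This coordinate is reset at step $l+1$. Its value in $\bar x_{l+i}$, for $i=2,3,4$, is

$$-U_l(\beta_{l+1}+\beta_{l+1}\beta_{l+2}+\cdots),$$

with $i-1$ terms. It therefore lies in $[-3U_l,-\delta U_l]$, and induction gives $U_l\in[d_l/2,d_l]$.

In $\bar x_k$, both $u_{k-1}$ and $p_{k-1}$ equal $(1+\beta_{k-1})d$ plus a remainder $O(d_{k-5})=O(R^{-8}d)$. The remainder is nonpositive for $u_{k-1}$ and nonnegative for $p_{k-1}$. The other three pairs have $p_l-u_l\ge p_l\gtrsim R^{-6}d$. This proves (a) and (c).

Next let $k-4\le l\le k-1$. We have $o_lq\asymp R^5d_l$ if $l\in\{0,-1\}$, and $o_lq=O(R^5d_{l-4})$ otherwise. Also $u_l=0$ if $l\le0$. Hence the quantities $R^5u_l-o_lq$, for $l=k-1,\dots,k-4$, are respectively

$$\asymp R^5d,\qquad\asymp-R^3d,\qquad\asymp-Rd,\qquad O(d/R).$$

The remaining terms of $s_l$ are respectively $O(R^2d)$, $O(d)$, $O(d)$ and $p_{k-1}+O(R^{-2}d)$. This gives the estimates in (b). It also gives $\bar g=-\nabla s_{k-2}-\nabla s_{k-3}$, whose entries are as stated.

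Finally, $B(\tau)$ is the sum of $|s_j(\bar y_k(\tau))|$ over the forms that change sign. At $\bar y_k(\tau)$, with $\tau\ge\frac\delta4R^2d$,

$$s_{k-3}=\tau+O(Rd)>0,\qquad s_{k-1}=R^2p_{k-1}-4\tau+O(d).$$

The form $s_k$ stays positive. The form $s_{k-2}$ increases by $5\tau+O(d)$, so it stays negative when $\tau\le R^2d$. Since $d\le p_{k-1}\le3d$, part (d) follows. □

### 5.2 Normalized variables

From now on, implied constants may also depend on $R$. They do not depend on $k$, on $\epsilon$, or on later choices. We work with rule (4) until the end of Section 5.5.

On $Z^0$ and on nearby training sets, put

$$X_i=M\kappa\zeta c_iw_i,\qquad g_i=\frac{c_i\partial_if}\lambda,\qquad\mathcal H_i=\frac{H^{ii}}{T\kappa^2},\qquad\nu=M\zeta^2\mu .$$

With $\operatorname{soft}(x,t)=\operatorname{sgn}(x)\max(|x|-t,0)$, the trial point is

$$X_i'=\operatorname{soft}(X_i-\tau_ig_i,\tau_i),\qquad\tau_i=\nu/\mathcal H_i .\tag{8}$$

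In particular, a zero coefficient with $|g_i|<1$ stays zero, whatever $\mathcal H_i$ is. The *defect* of a trial point $y$ is

$$\Delta=\frac{F(y)-Q_\mu(y;x_k)}{2T}=\frac{f(y)-f(x_k)}{2T}-\frac1{2M}\sum_i\Big[g_i(X_i'-X_i)+\frac{(X_i'-X_i)^2}{2\tau_i}\Big].\tag{9}$$

A *loose run* follows Algorithm 1, except that a trial with $0\le\Delta\le1$ may be either accepted or rejected.

Suppose $w$ vanishes on the probes. Let $\pi(w)\in\mathbb R^9$ list the averages of $X_i$ over the $2M$ carriers of each type. Let the *spread* $\operatorname{sp}(w)$ be the largest difference between two $X_i$ of the same type. Call $w$ *balanced* if its spread is zero.

Consider a balanced $w$ on $Z^0$, and put $\xi=\pi(w)$. By (7), the probes of row $b$ have margin $A_b^T\xi$. The carriers of type $a$ have margin

$$\big[e^{-4\alpha^2}(1-e^{-4})\mathbf 1^T\xi+(1-e^{-4\alpha^2})\xi_a\big]/(\kappa\zeta).$$

For small $\zeta$, this is at least $\|\xi\|_1$ whenever $\mathbf 1^T\xi\ge\frac12\|\xi\|_1$.

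At a probe $i$ of row $b$, the probes of row $b'$ contribute at most $|1-e^{-4\omega_b^T\omega_{b'}}|/(\kappa\zeta)$ to $|g_i|$. We take $\zeta$ so small that these bounds sum to at most $1/4$. After choosing $M$, we take $T\ge M$ so large that

$$18M/\lambda\le\epsilon^5,\qquad18M/(T\kappa^2)\le\epsilon^{20(J+1)} .$$

These inequalities bound the contributions of the $18M$ carriers. Hence $|g_i|\le1/2$ at the probes. At a carrier of type $a$, (7) gives

$$g_i=\partial_a\tilde f(\xi)+O(\epsilon^5),\qquad\mathcal H_i=\sum_bD_{ba}\ell''(A_b^T\xi)+E_i.\tag{10}$$

Here $E_i\ge0$ is at most $\epsilon^{20(J+1)}$ times the largest value of $\ell''$ at a carrier's margin. Similarly, $f/(2T)-\tilde f$ is an $O(\epsilon^5)$-Lipschitz function of $\xi$. By mirror symmetry, $g_i$ and $\mathcal H_i$ depend only on the type. Runs from zero on $Z^0$ are therefore balanced.

Now move each training point by at most $\varrho\le1$, and let $w$ vanish on the probes. Compare $w$ with the balanced vector on $Z^0$ that has the same averages. Every margin, and also $f/(2T)$, changes by at most

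$$C_0\big(\operatorname{sp}(w)+\varrho\|\pi(w)\|\big),\tag{11}$$

where $C_0\ge1$ depends only on the choices made so far. Fix $\theta=\epsilon^9/C_0$, and assume $\varrho\le\theta$ throughout.

### 5.3 One step of the algorithm

Let $\|\xi\|_\epsilon$ be the largest of $|u_j|/\epsilon$, $|p_j|/\epsilon$ and $|q|/\epsilon^3$. A run *tracks through step $k$* if there are amplitudes satisfying (6) and $\delta n/8\le R^6d_1\le n$ such that, for $1\le l\le k$, the iterate $y_l$ vanishes on the probes and

$$\|\pi(y_l)-\bar y_l\|_\epsilon\le d_l,\qquad\operatorname{sp}(y_l)\le\theta d_l .$$

Suppose a run tracks through step $k-1\ge1$. Put $d=d_{k-1}$ and $\xi_k=\pi(x_k)$. Then

$$\|\xi_k-\bar x_k\|_\epsilon\le3d,\qquad\operatorname{sp}(x_k)\le3\theta d .$$

For small $\epsilon$, the estimates of the forms in Lemma 1(b,c) hold at $\xi_k$. By Lemma 1(a), the launch form is at least $\epsilon^6d/2$, and $\mathbf 1^T\xi_k\ge\frac12\|\xi_k\|_1\ge d/2$. For the balanced vector with averages $\xi_k$ on $Z^0$, we obtain the following pattern.

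**(P)** Only the rows $s_{k-2}$ and $s_{k-3}$ have negative margins. The smallest absolute margin is $m_k=2^{-J}\epsilon^2\sigma_k(\xi_k)\asymp\epsilon^7d$. Every other row, and every carrier, has absolute margin at least $2m_k$. For $k\ge3$, we have $m_k\ge2m_{k-1}$.

By (11), the actual margins at $x_k$ agree with these up to factors in $[0.9,1.1]$.

**LEMMA 2.** *Let a loose run track through step $k-1\ge1$. Suppose the following hold for some $\psi>0$, where $\tau=\nu/\psi$.*

*(i) At $x_k$, the probes have $|g_i|<1$. Carriers of type $a\ne q$ have $g_i=\bar g_a+O(\epsilon^2)$, and those of type $q$ have $g_i=O(1)$. Carriers of every type $a$ have $\mathcal H_i=\psi D_a^{(k)}(1+O(\epsilon^2))$.*

*(ii) The first trial has $\tau\ge R^2d$.*

*(iii) Every trial point with $\tau\ge\frac\delta4R^2d$ has spread at most $\theta\tau$.*

*Then the run tracks through step $k$, with $d_k=\nu_k/\psi$ and $\|\pi(y_k)-\bar y_k\|_\epsilon\le d_k/2$.*

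PROOF. Consider a trial point $y$ with $\tau\ge\frac\delta4R^2d$. At $x_k$, carriers of types other than $q$ have $|X_i|\le4d$. By (8):

- carriers of types $u_k$ and $p_k$ increase by $\tau(1+O(\epsilon^2))$;
- carriers of type $u_{k-1}$ become exactly zero;
- all other carriers move by $O(\epsilon^4)\tau$, and the probes stay zero.

Hence $\|\pi(y)-\bar y_k(\tau)\|_\epsilon\le3d+O(\epsilon)\tau\le\tau/2$.

We now evaluate (9). By (11), replacing $x_k$ and $y$ by balanced vectors on $Z^0$ changes the values of $f/(2T)$ by $O(\epsilon^9)\tau$. Between these two vectors, the normalized losses of the launch rows, the selectors and the carriers change by $O(\epsilon^2)\tau$. For the main rows, $|\ell(s)-\max(-s,0)|\le\log2\le\epsilon\tau$. The first term of (9) and its linear term therefore add up to $B(\tau)+O(\epsilon)\tau$.

Up to $O(\epsilon^2)\tau$, the quadratic term receives $3\tau/2$ from type $u_k$, $\tau/2$ from type $p_k$, and at most $8d^2/\tau$ from type $u_{k-1}$. Thus

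$$|\Delta-(B(\tau)-2\tau)|\le\tau/4 .$$

By Lemma 1(d), $\Delta<0$ for $\frac\delta4R^2d\le\tau\le\frac14R^2d$, and $\Delta>1$ for $\tau\ge2R^2d$. Backtracking starts above the first interval and cannot jump over it, because $\eta\ge\delta$. So the accepted value of $\tau$ satisfies (6). The spread bound is (iii). □

### 5.4 The symmetric training set

**LEMMA 3.** *Under (5), every loose run from zero on $Z^0$ tracks through every step, with $\|\pi(y_k)-\bar y_k\|_\epsilon\le d_k/2$. For $k\ge2$ we have $\mu_k\le\mu_{k-1}/2$, and $H_k^{ii}<H_{k-1}^{ii}$ at all carriers.*

PROOF. Define the function

$$\phi(t)=\sum_{i=0}^J\epsilon^{20i}\ell''(2^{-i}\epsilon^2t),$$

which decreases for $t\ge0$. The selectors contribute $\sum_j\phi(\sigma_j)D^{(j)}_a$ to $\mathcal H_i$. Since $\frac14e^{-|s|}\le\ell''(s)\le e^{-|s|}$, shifting the index gives

$$\phi(2t)\le(4e^{-\epsilon^2t}+\epsilon^{20})\phi(t)\le2\epsilon^{20}\phi(t)\qquad(t\ge\epsilon^{-3}).\tag{12}$$

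*The first step.* At $x_1=0$, (10) gives $\mathcal H_i=\phi(0)D^{(*)}_a(1+O(\epsilon^6))$. Put $\psi_1=\epsilon^{-10}\phi(0)$, $\tau=\nu/\psi_1$ and $r=R^6\tau$. The trial point has

$$X_i'=\tau\max(V_a,\epsilon^2)(1+O(\epsilon^5)),$$

so $\|\pi(y)-\tau V\|_\epsilon=O(\epsilon)\tau$.

To evaluate (9), use $\ell(s)-\ell(0)-\ell'(0)s=\log\cosh(s/2)$. Up to $O(\epsilon^2)r$, the launch rows contribute $n\log\cosh(2r/n)$, the main rows contribute between $0$ and $r/R$, and the other points contribute nothing. The quadratic term is $\frac12\sum_a\varphi_a\tau V_a+O(\epsilon^2)r$, in which type $q$ dominates. For large $R$ and small $\epsilon$, therefore,

$$\big|\Delta-n\log\cosh(2r/n)+r/2\big|\le r/10 .$$

The bounds $t-\log2\le\log\cosh t\le t^2/2$ give $\Delta<0$ for $r\le n/8$, and $\Delta>1$ for $r\ge n$. We choose $M$ so large that $\mu_0\ge\delta$ forces $r\ge n$ in the first trial. The run then tracks through step $1$ with $d_1=\nu_1/\psi_1$.

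*Later steps.* Let $k\ge2$ and $\psi_k=\phi(\sigma_k(\xi_k))$. Note that $\sigma_k(\xi_k)\gtrsim d_1\gtrsim\epsilon^{-4}$.

By (P) and (12), the four other families of selectors contribute $O(\epsilon^{20}\epsilon^{-12})\psi_k$ to $\mathcal H_i$. The main rows, launch rows and carriers contribute at most

$$(n+5)\epsilon^{20(J+1)}\ell''(m_k)\le(n+5)\epsilon^{20}\psi_k .$$

Thus

$$\mathcal H_i=\psi_k\big(D_a^{(k)}+O(\epsilon^8)\big),\qquad\psi_k\le2\epsilon^{20}\psi_{k-1}.\tag{13}$$

The second inequality follows from (12), using (P) if $k\ge3$ and $\phi\le\psi_1$ if $k=2$.

On the main rows, $\ell'$ is within $O(\epsilon^2)$ of $0$ or $-1$, according to the sign of the margin. The selectors contribute $O(\epsilon^2)$ to each $g_i$. So do the launch rows, except on type $q$, where their contribution is at most $4$ in size. This verifies hypothesis (i) of Lemma 2.

The first trial has $\tau=d_{k-1}\psi_{k-1}/\psi_k$, which gives (ii). Hypothesis (iii) holds by symmetry. So Lemma 2 continues the induction. The last two assertions follow from (13), (6) and $\nu_k=d_k\psi_k$. □

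### 5.5 Nearby training sets

**LEMMA 4.** *Consider a sequence of runs from zero, of a fixed finite length, with fixed labels, penalty, rule and floor (if any). Suppose their kernel matrices converge and their parameters satisfy (5). Then a subsequence converges to a run for the limiting data in which accepted trials have $F-Q\le0$ and rejected trials have $F-Q\ge0$.*

PROOF. We may assume that the parameters converge. If $x_k$ converges, then $H_k$ converges to a positive diagonal matrix. A trial passes once $\mu\le\min_iH_k^{ii}/L$, so the number of rejections at step $k$ is bounded. Pass to a subsequence on which it is constant. Then $\mu_k$, $y_k$ and $x_{k+1}$ converge, and we continue by induction. □

We now prove Theorem 1.

PROOF. *Late steps.* Here $o(1)$ denotes a quantity that tends to zero as $k\to\infty$ and $\varrho\to0$, uniformly over runs that track through step $k-1$. We verify the hypotheses of Lemma 2 for such runs.

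By (P), all margins tend to $\pm\infty$. So $\ell'=-1+o(1)$ on the probes of $s_{k-2}$ and $s_{k-3}$, and $\ell'=o(1)$ elsewhere. Consequently $g_i=\bar g_a+o(1)$ at all carriers, and $|g_i|\le\frac14+o(1)$ at the probes.

Let $b$ be the row $2^{-J}\epsilon^2\sigma_k$. Its probes have margins at most $1.1m_k$, and all other absolute margins are at least $1.8m_k$. These probes therefore supply all but a fraction $o(1)$ of every $\mathcal H_i$. Let $\psi$ be $\epsilon^{20J}$ times the average of $\ell''$ over them. Up to $o(1)$, the ratio $\mathcal H_i/(\psi D^{(k)}_a)$ lies between the two numbers $2(P^\pm_{ba})^2/D_{ba}$. By (7), hypothesis (i) holds.

Since $m_k\ge2m_{k-1}$, the largest carrier entry of $H_k$ is $o(1)$ times the smallest carrier entry of $H_{k-1}$. In step $k-1$, some carrier of type $p_{k-1}$ moved by at least $d/2$. By (8), it moved by at most $(|g_i|+1)\nu_{k-1}/\mathcal H_i$, evaluated at $x_{k-1}$. Since $g_i$ is bounded, the first trial at step $k$ has $\tau/d\to\infty$. This gives (ii).

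For (iii) there are three cases.

- Carriers of type $u_{k-1}$ become zero, as in Lemma 2.
- Carriers of type $p_{k-1}$ have $X_i>0$ and $g_i=-1+o(1)$. The gradient cancels the shrinkage, so they move by $o(1)\tau$.
- Every other type $a$ has $A_{ba}=0$, hence $P^+_{ba}=P^-_{ba}$ and $\tau_i=(1+o(1))\tau/D^{(k)}_a$. Up to $o(1)\tau$, (8) applies the same $1$-Lipschitz map to all carriers of this type.

The new spread is thus at most $3\theta d+o(1)\tau\le\theta\tau$.

It follows that there are $k_1$ and $\varrho_1>0$ with the following property. If $\varrho\le\varrho_1$ and a run tracks through step $k_1$, then it tracks forever, and its carrier entries decrease strictly at all later steps.

*Early steps.* We claim that, for small $\varrho$, every run satisfying (5) tracks through step $k_1$ with strictly decreasing carrier entries. Otherwise, take counterexamples with $\varrho\to0$. By Lemma 4, a subsequence converges to a loose run on $Z^0$.

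By Lemma 3 and Section 5.2, this limit has zero spread, at most half the permitted error, $|g_i|\le1/2$ at the probes, and strictly decreasing carrier entries. Late members of the subsequence therefore satisfy the claim, with the amplitudes of the limit. This is a contradiction.

Let $\mathcal U$ be an open neighborhood of $Z^0$ small enough for both arguments. On $\mathcal U$, rules (3) and (4) agree at the carriers. The probes stay zero under either rule, so the two runs coincide.

*Growth.* We have

$$F(y_k)\ge\lambda\|y_k\|_1\ge2T\|\pi(y_k)\|_1\ge2Td_k,$$

while $F(0)\le N=18M+2T(n+4+5(J+1))\le4Tn$. For $k\ge5$ we have $2k-8\ge2k/5$, so

$$\frac{F(y_k)}{F(0)}\ge\frac{d_k}{2n}\ge\frac14\Big(\frac\delta4\Big)^kR^{2k-8}\ge\frac14\Big(\frac{\delta R^{2/5}}4\Big)^k\ge\delta^{-k}$$

when $R$ is large. □

## 6. PROOFS FOR VANISHING MOMENTUM AND FOR THE FLOOR

We use a standard inequality [2, Lemma 2.4]. For convex $f$, every accepted step satisfies, for all $w$,

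$$F(y_k)+\frac1{2\mu_k}\|w-y_k\|_{H_k}^2\le F(w)+\frac1{2\mu_k}\|w-x_k\|_{H_k}^2 .\tag{14}$$

### 6.1 Proof of Theorem 2

Since $\partial_{ii}f=\sum_jK_{ij}^2\ell''(c_j(Kw)_j)$, any two diagonal entries of $H_k$ are within a factor $\chi=(\min_{i,j}K_{ij})^{-2}$ of each other, under either rule. Let $G$ be a Lipschitz constant of $F$. Put

$$m=\max_iH_k^{ii}/\mu_k,\qquad r_k=\|y_k-x_k\|,\qquad\gamma_k=F(x_k)-F(y_k).$$

Taking $w=x_k$ in (14) gives $\chi\gamma_k\ge mr_k^2/2$.

Suppose $F(x_k)\ge2F(0)$. Then $F(x_k)-F(0)\ge\lambda\|x_k\|/2$ and $F(x_k)\le2G\|x_k\|$. Take $w=(1-t/\|x_k\|)x_k$ in (14), where $t=\min(r_k,\|x_k\|)$. Convexity gives $\gamma_k\ge\lambda t/2-mt^2/2$, and hence $(1+\chi)\gamma_k\ge\lambda t/2$. Also,

$$r_k\le\|x_k\|+F(y_k)/\lambda\le(1+2G/\lambda)\|x_k\| .$$

Therefore $\gamma_k\ge cr_k$, for a constant $c>0$ that depends only on the problem.

Put $W_k=F(y_k)+c\|y_k-y_{k-1}\|$. In the case just considered,

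$$W_k\le F(y_{k-1})+(G+c)\beta_{k-1}\|y_{k-1}-y_{k-2}\|,$$

which is at most $W_{k-1}$ for large $k$. If instead $F(x_k)<2F(0)$, then $x_k$ and $y_k$ lie in a fixed compact set, and $W_k\le C+\beta_{k-1}W_{k-1}$ for a constant $C$. So $W_k$ is bounded, and so are the iterates.

It follows that $H_k$ and $\mu_k$ are bounded away from zero, so $H_k/\mu_k$ is bounded. Moreover, $F(x_k)-F(y_{k-1})\to0$. For $t\in(0,1)$, take $w=(1-t)x_k+tx^*$ in (14):

$$F(y_k)-F^*\le(1-t)\big(F(y_{k-1})-F^*\big)+o(1)+C't^2 .$$

Thus $\limsup_k(F(y_k)-F^*)\le C't$. Let $t\to0$. □

### 6.2 Proof of Theorem 3

Put $t_0=0$, $\hat y_0=y_0$ and $\hat y_k=y_{k-1}+t_k(y_k-y_{k-1})$. Then $(k+1)/2\le t_k\le k$ for $k\ge1$, and

$$\hat y_k=\hat y_{k-1}+t_k(y_k-x_k).\tag{15}$$

Both $y_k$ and $x_{k+1}$ are convex combinations of $\hat y_0,\dots,\hat y_k$.

**Part (a).** Take $w=(1-1/t_k)y_{k-1}+x^*/t_k$ in (14), and use $t_k^2-t_k=t_{k-1}^2$:

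$$2\mu_kt_k^2(F(y_k)-F^*)+\|\hat y_k-x^*\|_{H_k}^2\le2\mu_kt_{k-1}^2(F(y_{k-1})-F^*)+\|\hat y_{k-1}-x^*\|_{H_k}^2 .$$

These inequalities telescope, because $\mu_k$ and $H_k$ do not increase. The bound $\mu_k\ge\min(\mu_0,\eta h/L)$ completes the proof.

**Part (b).** Choose $\delta$ so that (5) holds, and take $Z^0$ and $\lambda$ from Section 3. We add a second, distant group of points. The set $Z^0$ will make the common step size collapse before the second group is fitted.

*The second group.* Fix $\gamma\in(0,1/4]$ with $80\lambda^2\mu_0\gamma^2\le2T$. Take $n'$ points with label $+1$ at one location and $n'$ points with label $-1$ at another, where $n'$ is large and is fixed below. Choose the locations so that the kernel between them is $1-\rho$, with $\lambda/(n'\rho)=\frac12-\gamma$.

Fix $h$, and let $k_h=(h\log(1/h))^{-1/2}$. Translate the second group to infinity. The kernel matrix tends to a block diagonal one, and Lemma 4 gives a limiting run of $\lfloor k_h\rfloor$ steps. The objectives converge locally uniformly, and the minimal values have upper limit at most the limiting minimum. It therefore suffices to show that the limiting run has gap at least $2$ at every step.

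By symmetry, the second group has coefficients $\pm s/(n'\rho)$, where $s$ is its common margin. Its objective is

$$2n'\big[\ell(s)+(\tfrac12-\gamma)|s|\big].$$

For $s\ge0$, the bracket has derivative $\frac12\tanh(s/2)-\gamma\in[-\gamma,s/4-\gamma]$. Comparison with $s=2\gamma$ shows that the gap is at least $n'\gamma^2\ge2$ whenever $s\in[0,\gamma]$.

Suppose $s\in[0,\gamma]$ at $x_1,\dots,x_k$, where $k\le k_h$. The metric entries of this group are then at least $n'\ell''(1/4)\ge n'/5$. A trial step increases $s$ by some $e\in[0,\gamma\tau']$, where

$$\tau'=\mu(n'\rho)^2/H^{ii}\le80\lambda^2\mu/n' .\tag{16}$$

Take $n'$ so large that $\tau'\le4$ for $\mu\le\mu_0$. The quadratic term of this group in $Q$ is $n'e^2/\tau'\le2T$. Its linearization error is at most $n'e^2/4$. Its contribution to $\Delta$ therefore lies in $[-1,0]$.

*The collapse of the step size.* Let $k_0$ be the first step at which the floor changes a carrier entry. Before $k_0$, the coefficients on $Z^0$ form a loose run, so $\mu_j\le2^{1-j}\mu_0$ by Lemma 3. Below, $C$ denotes constants independent of $h$ and $n'$.

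Suppose $k_0\le k$. For small $h$ we have $k_0\ge3$. By (13),

$$h\le C\psi_{k_0-1}\le Ce^{-m_{k_0-1}} .$$

Hence $d_{k_0-1}\le C\log(1/h)$, by (P) and (6). The objective of $Z^0$ at $x_{k_0}$ is therefore at most $C\log(1/h)$.

At step $k_0$, (13) shows that all floored carrier entries are at most $Ch$. Carriers of type $u_{k_0}$ have $g_i\le-3$, so they move by at least $2\tau_i$. The quadratic term of $Z^0$ in $Q$ is thus at least $\mu_{k_0}/(Ch)$.

On the other hand, strong convexity of $Q$ shows that the trial point lowers the $Z^0$ part of $Q$ by at least this quadratic term. That part starts at the objective of $Z^0$ at $x_{k_0}$. It ends no lower than $-2T$, since the objective is nonnegative and the defect on $Z^0$ is at most $1$. We conclude that

$$\mu_{k_0}\le Ch\log(1/h).$$

*Conclusion.* Step sizes never increase. Whether or not $k_0\le k$, we get

$$\sum_{j\le k}j\mu_j\le4\mu_0+Ck^2h\log(1/h)\le C .$$

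By (15) and (16), the value of $s$ at each of $\hat y_0,\dots,\hat y_k$ lies in $[0,80C\lambda^2\gamma/n']$. Fix $n'\ge80C\lambda^2$, independently of $h$. Then $s\in[0,\gamma]$ at $y_k$ and $x_{k+1}$, and the induction continues up to step $\lfloor k_h\rfloor$. □
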